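# A Short Proof of MTE Identification in Causal Mediation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hogan-Hennessy (2025) uses the marginal treatment effect of a self-selected binary mediator to identify the average direct and indirect effects of a quasi-random treatment. I give a shorter proof of this theorem. One conditional expectation produces a two-by-two table of mean potential outcomes, whose row and column differences are the two effect formulae. The argument needs no linear projection and no conditioning on compliers, and it lets the two control functions have unrelated shapes. The theorem's support condition requires the control functions to be identified. I show that, in the original model, this holds automatically once the instrument takes three values. Two counterexamples settle how the original hypotheses must be read.

---

A lottery for health insurance reveals the total effect of winning, but not how much of that effect comes from visiting a doctor. People choose whether to visit, so comparing those who do with those who do not mixes the mechanism with selection. Hogan-Hennessy (2025, hereafter HH) solves this Causal Mediation (CM) problem with the Marginal Treatment Effect (MTE) of the mediator and its associated Control Functions (CFs). The main result there, Theorem "MTE Approach", identifies the average direct and indirect effects.

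HH's proof, in Appendices A.5–A.8 of that paper, is the only one I know. It projects the outcome errors on a latent selection index, builds a corrected regression, evaluates unobserved gains among mediator compliers, and verifies each effect formula by its own chain of equalities. I instead compute the mean of the nested potential outcome $Y(z,D(z'))$ once. The rest is subtraction.

Two points in the original need care.

1. Its coefficients $\rho_0,\rho_1$ presuppose that both outcome errors have conditional means linear in the latent index. HH attributes this to linear projection, which delivers only an uncorrelated residual. I prove the theorem without linearity, and obtain HH's formula as the linear case. Outside that case, HH's formula can fail.
2. Its support condition lists dimension and rank restrictions, and also requires that the specification identify the CFs. I prove the theorem under this condition. In the linear case I also derive the last requirement from the other assumptions, for any instrument with at least three values. For a binary instrument, the theorem is false under the dimension and rank restrictions alone.

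The ingredients have clear antecedents. Writing causal effects as integrals over a uniform selection error follows Heckman and Vytlacil (2005), and using takers' and refusers' outcomes separately follows Brinch, Mogstad and Wiswall (2017). The linear specification and complier adjustment are those of Kline and Walters (2019). Recovering indirect effects from total and direct effects is standard (Imai, Keele and Yamamoto 2010). HH uses that step to build an estimator (Appendix A.9), and I use it to prove identification. My three-value argument rescales the two outcome errors so that selection cancels. Abrevaya and Xu (2023) use such a rescaling in a location-scale model, finding the scale from second moments, whereas I use only means. Khan, Maurel and Zhang (2020) study the identifying power of a related linear dependence between errors.

Section 1 fixes notation, Section 2 states the results, and Section 3 concludes. The Appendix contains the proofs, none of which relies on a result from the papers above. Appendix A.1 is the entire proof of HH's theorem.

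## 1 Causal Mediation (CM)

The setting is HH's, with individual subscripts dropped. The data are a binary treatment $Z$, a binary mediator $D=D(Z)$, an outcome $Y=Y(Z,D)$, and covariates $X=(X^{\mathrm{IV}},X^-)$. The targets are the Average Direct Effect and the Average Indirect Effect,

$$
\mathrm{ADE}=\mathbb E\big[Y(1,D(Z))-Y(0,D(Z))\big],\qquad
\mathrm{AIE}=\mathbb E\big[Y(Z,D(1))-Y(Z,D(0))\big].
$$

Potential outcomes are integrable and satisfy

$$
Y(z,d)=\mu_d(z;X)+U_d,\qquad \mathbb E[U_d\mid X]=0. \tag{1}
$$

As in HH, the error $U_d$ does not depend on $z$. The functions $\beta,\gamma,\delta$ of $X$ are defined by

$$
\mu_d(z;X)=\mu_0(0;X)+\beta d+\gamma z+\delta zd. \tag{2}
$$

Treatment is quasi-randomly assigned: given $X$, it is independent of the unobservables, and $0<\Pr(Z=1\mid X)<1$.

A quantity is *identified* if it is the same in any two structures that satisfy the assumptions and give the same distribution of $(Y,D,Z,X)$. Equalities between functions of $X$ hold almost surely.

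## 2 Identification via the Mediator MTE

### 2.1 Identification of CM Effects

**Assumption MTE–1** (monotone selection). $D(z)=\mathbf 1\{U\le\pi_z\}$, where $U$ is uniform on $(0,1)$ given $X$, and the scores $\pi_z=\pi(z;X)$ satisfy $0<\pi_0\le\pi_1<1$.

This is monotonicity with common support, in the threshold form in which HH states the remaining hypotheses. There, $U=F_V(V)$ for a continuously distributed latent index $V$. The threshold form loses nothing (Vytlacil 2002): given monotone $D(0),D(1)$, draw $U$ uniformly from $(0,\pi_0]$, $(\pi_0,\pi_1]$ or $(\pi_1,1)$ for always-takers, compliers and never-takers respectively. Quasi-random assignment now reads $Z\perp(U,U_0,U_1)\mid X$. Write $\bar\pi=\pi_1-\pi_0$.

**Assumption MTE–2** (relevance). For $d=0,1$, $\mathbb E[U_d\mid U,X]$ is not almost surely zero.

**Assumption MTE–3** (instrument). Given $X^-$, the instrument $X^{\mathrm{IV}}$ is non-degenerate, each $\mu_d(z;X)$ is constant in it, and each $\pi_z$ is strictly increasing in it.

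**Restricted-CF support condition** (HH, Appendix A.6).

**(a)** $\mathbb E[U_d\mid U,X]=m_d(U)$ for $d=0,1$. The CFs are then

$$
\kappa_0(p)=\frac1{1-p}\int_p^1m_0(u)\,du,\qquad \kappa_1(p)=\frac1p\int_0^pm_1(u)\,du .
$$

**(b)** The specification of the CFs identifies $\kappa_d(\pi_0)$ and $\kappa_d(\pi_1)$, up to a common additive constant $c_d(X^-)$.

HH asks for a finite-dimensional specification that identifies the CFs throughout $[\pi_0,\pi_1]$. Part (b) is weaker, since it concerns only the endpoints.

HH writes the CFs as $\kappa_d=\rho_d\lambda_d$, which is the linear specification

$$
m_d(u)=\rho_dJ(u),\qquad J(u)=F_V^{-1}(u)-\mathbb E[V]. \tag{L}
$$

Here $\lambda_1(p)$ and $\lambda_0(p)$ are the averages of $J$ over $(0,p)$ and $(p,1)$. The function $J$ may be unknown. It integrates to zero, and it is strictly increasing because $F_V$ is continuous. The complier adjustment is

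$$
\Gamma(p,p')=\frac{p'\lambda_1(p')-p\lambda_1(p)}{p'-p}=\frac1{p'-p}\int_p^{p'}J(u)\,du, \tag{3}
$$

with the convention $\Gamma(p,p)=0$.

**Theorem 1** (HH's theorem, for general CFs). *Under MTE–1, MTE–2, MTE–3 and the restricted-CF support condition, the ADE and AIE are identified, and*

$$
\mathrm{ADE}=\mathbb E[\gamma+\delta D],\qquad
\mathrm{AIE}=\mathbb E\Big[\bar\pi(\beta+\delta Z)+\int_{\pi_0}^{\pi_1}(m_1-m_0)\,du\Big]. \tag{4}
$$

*In particular, under (L),*

$$
\mathrm{AIE}=\mathbb E\Big[\bar\pi\Big(\beta+\delta Z+(\rho_1-\rho_0)\,\Gamma(\pi_0,\pi_1)\Big)\Big]. \tag{5}
$$

*The proof is in Appendix A.1.*

The idea is to arrange the conditional means of $Y(z,D(z'))$ in a two-by-two table. Changing $z$ gives the direct effect, and changing $z'$ gives the indirect effect. The diagonal is observed, and each other entry differs from a diagonal entry by a direct effect. Identifying $\gamma$ and $\delta$ therefore fills in the table.

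The proof does not use the ordering $\pi_0\le\pi_1$ or any second moment. Assumptions MTE–2 and MTE–3 matter only as a means of securing (b).

### 2.2 Identification of the CFs

Part (b) is a high-level requirement. In HH's model it can be replaced by a count of instrument values.

**Proposition 1.** *Assume MTE–1, MTE–2, MTE–3, (a) and (L). Suppose that either*

1. *the distribution of $X^{\mathrm{IV}}$ given $X^-$ is almost surely not concentrated on two points, or*
2. *$J$ is known.*

*Then every $\mu_d(z;X)$ and $\kappa_d(\pi_z)$ is identified. Hence (b) holds, and Theorem 1 applies. The proof is in Appendix A.2.*

The second case is the familiar parametric selection correction. The first needs no basis functions, no knowledge of $F_V$, and no overlap between the scores in the two treatment arms. Under (L), the selection terms for takers and refusers are multiples of one unknown function. Eliminating that function leaves a linear equation with three unknown coefficients, which three scores determine.

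### 2.3 Limits to Identification

HH's dimension and rank restrictions are as follows. Let $p_1,\dots,p_K$ be the distinct scores given $X^-$, pooled over both treatment arms. At these points, each CF must equal a constant plus a combination of known functions $b_1,\dots,b_{K-1}$, and the matrix $(b_\ell(p_k))$ must have rank $K-1$. With $b_\ell(p)=p^\ell$, every function meets these restrictions, by polynomial interpolation. They cannot stand in for (b).

**Proposition 2.**

1. *With a binary instrument, two structures can satisfy MTE–1, MTE–2, MTE–3, (a), (L) and the dimension and rank restrictions, give the same distribution of $(Y,D,Z,X)$, and differ in both the ADE and the AIE.*
2. *Without (L), a structure can satisfy the hypotheses of Theorem 1 while (5) fails for every choice of $\rho_0,\rho_1$.*

*The proof is in Appendix A.3.*

## 3 Summary and Concluding Remarks

HH's theorem follows from one conditional expectation, and holds with CFs of any shape once the complier adjustment is written as an integral. In the original linear specification, a three-valued instrument is enough to identify the CFs. A binary instrument can require further information, such as the distribution of the latent index.

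These results concern identification only. The three-value argument draws on curvature, so estimates based on it may be imprecise when the scores are close together.

## References

Abrevaya, J. and Xu, H. (2023), 'Estimation of treatment effects under endogenous heteroskedasticity', *Journal of Econometrics* 234(2), 451–478.

Brinch, C. N., Mogstad, M. and Wiswall, M. (2017), 'Beyond LATE with a discrete instrument', *Journal of Political Economy* 125(4), 985–1039.

Heckman, J. J. and Vytlacil, E. (2005), 'Structural equations, treatment effects, and econometric policy evaluation', *Econometrica* 73(3), 669–738.

Hogan-Hennessy, S. (2025), 'Causal mediation in natural experiments', arXiv:2508.05449. Appendix numbers refer to the version containing the restricted-CF support condition.

Imai, K., Keele, L. and Yamamoto, T. (2010), 'Identification, inference and sensitivity analysis for causal mediation effects', *Statistical Science* 25(1), 51–71.

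Khan, S., Maurel, A. and Zhang, Y. (2020), 'Informational content of factor structures in simultaneous binary response models', arXiv:1910.01318.

Kline, P. and Walters, C. R. (2019), 'On Heckits, LATE, and numerical equivalence', *Econometrica* 87(2), 677–696.

Vytlacil, E. (2002), 'Independence, monotonicity, and latent index models: An equivalence result', *Econometrica* 70(1), 331–341.

## A Appendix

### A.1 Identification of the ADE and AIE

*Proof of Theorem 1.* By quasi-random assignment and (a), $U$ is uniform given $(Z,X)$ and $\mathbb E[U_d\mid U,Z,X]=m_d(U)$.

**The formulae.** By (1), (2) and MTE–1,

$$
Y(z,D(z'))=\mu_0(0;X)+\gamma z+U_0+\mathbf 1\{U\le\pi_{z'}\}\,(\beta+\delta z+U_1-U_0).
$$

Its expectation given $(Z,X)$ is

$$
M(z,z')=\mu_0(0;X)+\gamma z+(\beta+\delta z)\,\pi_{z'}+\int_0^{\pi_{z'}}(m_1-m_0)\,du. \tag{6}
$$

Differencing each argument in turn gives

$$
\begin{aligned}
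\mathrm{ADE}&=\mathbb E[M(1,Z)-M(0,Z)]=\mathbb E[\gamma+\delta\pi_Z],\\
\mathrm{AIE}&=\mathbb E[M(Z,1)-M(Z,0)]=\mathbb E\Big[\bar\pi(\beta+\delta Z)+\int_{\pi_0}^{\pi_1}(m_1-m_0)\,du\Big].
\end{aligned}
$$

Since $\pi_Z=\mathbb E[D\mid Z,X]$, this is (4). Under (L), the integral equals $\bar\pi(\rho_1-\rho_0)\Gamma(\pi_0,\pi_1)$ by (3), which gives (5).

**Identification.** The scores $\pi_z=\mathbb E[D\mid Z=z,X]$ are identified. Given $Z=z$, the events $D=1$ and $D=0$ are $U\le\pi_z$ and $U>\pi_z$, so

$$
\mathbb E[Y\mid Z=z,D=d,X]=\mu_d(z;X)+\kappa_d(\pi_z). \tag{7}
$$

By (b), $\kappa_d(\pi_1)-\kappa_d(\pi_0)$ is identified. Differencing (7) in $z$ thus identifies $\gamma+\delta d$ for $d=0,1$. Finally, $M(z',z')=\mathbb E[Y\mid Z=z',X]$, so (6) gives

$$
M(z,z')=\mathbb E[Y\mid Z=z',X]+(z-z')(\gamma+\delta\pi_{z'}).
$$

All four entries of $M$ are identified, and hence so are the ADE and AIE. ∎

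### A.2 Eliminating the CFs

*Proof of Proposition 1.* Fix $z$ and a value of $X^-$. By MTE–3, $\mu_d=\mu_d(z;X)$ is a constant, and distinct instrument values give distinct scores $p=\pi_z$. By (7), whose derivation did not use (b), it suffices to identify $\mu_0$ and $\mu_1$.

*Case 1.* Put $\Lambda(p)=\int_0^pJ=-\int_p^1J$. This function is strictly convex, because $J$ is strictly increasing. By (7), the observed means $G_1=\mathbb E[DY\mid Z=z,X]$ and $G_0=\mathbb E[(1-D)Y\mid Z=z,X]$ are

$$
G_1(p)=\mu_1p+\rho_1\Lambda(p),\qquad G_0(p)=\mu_0(1-p)-\rho_0\Lambda(p).
$$

Both $\rho_d$ are non-zero by MTE–2. Put $r=\rho_1/\rho_0$ and eliminate $\Lambda$:

$$
G_1(p)=\mu_1\,p+r\mu_0\,(1-p)-r\,G_0(p). \tag{8}
$$

A non-trivial combination $ap+b(1-p)+cG_0(p)$ is strictly convex or strictly concave if $c\ne0$, and is a non-zero affine function if $c=0$. Either way, it has at most two zeros. The score is not concentrated on two points, so only one coefficient vector satisfies (8) almost surely. This identifies $(\mu_1,r\mu_0,r)$, and hence $\mu_0$, since $r\neq0$.

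*Case 2.* The right side of (7) is $\mu_d+\rho_d\lambda_d(p)$, with $\lambda_d$ known and strictly increasing. Two distinct scores determine the slope $\rho_d$ and the intercept $\mu_d$. ∎

### A.3 Two Counterexamples

*Proof of Proposition 2.* In both parts there is no $X^-$. Let $Z$ and $X^{\mathrm{IV}}$ be independent fair coins with values in $\{0,1\}$, independent of $(U,U_0,U_1)$, and put $\pi_z=(1+X^{\mathrm{IV}}+2z)/5$. The scores are $1/5,2/5$ when $z=0$ and $3/5,4/5$ when $z=1$, and $\mathbb E[D]=1/2$.

*Part 1.* Let $V=J(U)$, where $J(u)=j_k+u-(2k-1)/10$ for $(k-1)/5<u\le k/5$. Consider two structures.

| | $(j_1,\dots,j_5)$ | $(\rho_0,\rho_1)$ | $(\mu_0(0),\mu_0(1))$ | $(\mu_1(0),\mu_1(1))$ |
|---|---|---|---|---|
| A | $(-2,-1,0,1,2)$ | $(60,60)$ | $(0,0)$ | $(0,0)$ |
| B | $(-36,-21,9,14,34)$ | $(3,4)$ | $(3,18)$ | $(24,4)$ |

In each, $J$ is bounded and strictly increasing, averages $j_k$ on the $k$th interval, and integrates to zero. Set $m_d=\rho_dJ$. At score $k/5$, for $k=1,\dots,4$, both structures give the same means (7) for takers and refusers:

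$$
\mu_1(z)+\rho_1\frac{j_1+\dots+j_k}{k}=30k-150,\qquad
\mu_0(z)+\rho_0\frac{j_{k+1}+\dots+j_5}{5-k}=30k.
$$

Yet (4) gives $(\mathrm{ADE},\mathrm{AIE})=(0,0)$ in A and $(-5/2,\,5/2)$ in B.

It remains to match the full distributions. Let $f$ be the centred logistic density with scale $s$, so that $|f'|\le f/s$. Choose $s>\sup|m_d-\kappa_d|$ for both $d$ and both structures. Given $U=u$, draw $U_0,U_1$ independently from

$$
g_d(e\mid u)=f\big(e-\kappa_d(u)\big)-\big(m_d(u)-\kappa_d(u)\big)f'\big(e-\kappa_d(u)\big).
$$

This function is positive, integrates to one, and has mean $m_d(u)$. The $\kappa_d$ are continuous and piecewise smooth on $(0,1)$, with $u\kappa_1'=m_1-\kappa_1$ and $(1-u)\kappa_0'=\kappa_0-m_0$. Hence, away from the jumps of $J$,

$$
g_1=\partial_u\big[u\,f(e-\kappa_1(u))\big],\qquad
g_0=-\partial_u\big[(1-u)\,f(e-\kappa_0(u))\big].
$$

Integrating over $(0,p)$ and $(p,1)$ respectively shows that $U_d$, given $D=d$ and score $p$, has density $f(e-\kappa_d(p))$. So in both structures, $Y$ given $(Z,D,X)$ is logistic with scale $s$ and the mean computed above. The observed distributions therefore agree.

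Assumptions MTE–1, MTE–2, MTE–3, (a) and (L) hold by construction. The dimension and rank restrictions hold with $K=4$ and $b_\ell(p)=p^\ell$.

*Part 2.* Let $V=U$, so that $J(u)=u-\tfrac12$. Put $\mu_d\equiv0$ and

$$
U_0=J(U),\qquad U_1=J(U)+6U^2-6U+1.
$$

Assumptions MTE–1, MTE–2, MTE–3 and (a) hold. The CFs are $\kappa_0(p)=p/2$ and $\kappa_1(p)=(p-1)/2+(1-p)(1-2p)$.

Specify the CFs as polynomials of degree at most two. By (7), the difference between two observationally equivalent candidates for $\kappa_d$ is constant on $\{1/5,2/5\}$ and on $\{3/5,4/5\}$. Its derivative is affine with two zeros, so the difference is constant everywhere. Thus (b) holds.

With $h(p)=p(1-p)(1-2p)$, formula (4) gives

$$
\mathrm{AIE}=\mathbb E[h(\pi_1)-h(\pi_0)]=-\tfrac{18}{125}.
$$

The right side of (5) is $\tfrac12(\rho_1-\rho_0)\,\mathbb E[\pi_0(1-\pi_0)-\pi_1(1-\pi_1)]$. This is zero for all $\rho_0,\rho_1$, because $\pi_1$ and $1-\pi_0$ have the same distribution. ∎
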